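# Short proofs of bounds and inference for superoptimal regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects are confounded, a decision rule can gain from using the treatment that an individual would naturally receive. Laurendeau, Sarvet and Stensrud showed that sharp bounds on counterfactual means induce sharp bounds on the effects that determine such rules. They also proposed a $\sqrt n$-consistent one-step estimator of bounds on the value function in instrumental variable settings. Here we give short, self-contained proofs of both results, starting from an identity that holds for each individual. The main simplification is that the estimated treatment propensity and outcome regression cancel exactly from the estimator. This removes the empirical process argument and five of the original conditions, and it gives a finite-sample bound on the remainder.

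## 1 Introduction

A physician's intended treatment often reflects information that is missing from the recorded covariates. Superoptimal regimes exploit this information by taking the intended, or natural, treatment as an input (Stensrud et al., 2024). They can improve on conventional optimal regimes when there is unmeasured confounding, but then treatment effects can often only be bounded.

Laurendeau, Sarvet and Stensrud (2024), henceforth LSS, developed the theory for this setting. Their main identification result, Proposition 1, transfers validity and sharpness from bounds on counterfactual means to bounds on effects given the natural treatment. Their main estimation result, in Appendix G.3, is the asymptotic linearity of a one-step estimator built from the influence function in their Proposition 5. All numbering refers to the arXiv version.

### 1.1 Our contribution

We prove these three statements without using any lemma of LSS or any existing theorem on the estimation of bounds.

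For identification, we take the expectation of one pointwise identity. Validity, width and both directions of the sharpness claim then follow together. The original argument is already short, so the gain here is modest.

The larger gain concerns estimation. The proof in LSS uses five auxiliary lemmas, expands the errors in four nuisance functions term by term, and invokes Donsker conditions. We show that their estimator is algebraically independent of two of these functions. What remains is a sample mean, whose error is controlled by one second-moment bound. The same bound also yields the influence function.

The printed convergence statement needs some small corrections in order to be true. We list them in Remark 1 and show in Appendix B that they cannot be omitted.

### 1.2 Relation to previous work

In expectation, our basic identity is well known. It appears in the proof of Proposition 1 of LSS and in Dawid and Senn (2023, Section 5.5). Masten and Poirier (2018) and Dorn et al. (2021, Appendix A) used versions of it to bound effects on the treated. Dorn et al. also used it to turn estimators of bounds on counterfactual means into estimators of bounds on these effects. We apply it before taking expectations, and to arbitrary regimes. To our knowledge, the resulting cancellation in the LSS estimator has not been noted.

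Levis et al. (2023) and Semenova (2023) studied debiased estimation of averaged maxima under a margin condition; see also Audibert and Tsybakov (2007) and Luedtke and van der Laan (2016). Our Lemma 3 is a version of their argument, and we prove it in full. The pseudo-observations below are the augmented inverse probability weighted ones of Robins et al. (1994). Deriving an influence function from a remainder bound is also a known device; see Kennedy et al. (2023).

## 2 Data structure, estimands and basic properties

Let $A\in\{0,1\}$ be the natural treatment, $L$ the baseline covariates and $Y$ the outcome. The potential outcomes $Y^0,Y^1$ are real and integrable. A regime is a measurable function $g(a',l)\in\{0,1\}$, with outcome $Y^g=Y^{g(A,L)}$. The superoptimal regime assigns treatment when the $(l,a')$-CATE
$$h(a',l)=\mathbb E(Y^1-Y^0\mid A=a',L=l)$$
is positive. **Throughout, $a=1-a'$.** We write
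$$\pi_{a'}(l)=P(A=a'\mid L=l),\qquad m_{a'}(l)=\mathbb E(Y\mid A=a',L=l),\qquad s_a(l)=I\{g(a',l)=a\}.$$
Thus $s_a(l)$ indicates that $g$ switches individuals in stratum $l$ from $a'$ to $a$.

**Assumption 1 (Consistency).** $Y=Y^A$ almost surely.

**Assumption 2 (Positivity).** $0<\pi_1(L)<1$ almost surely.

**Lemma 1 (Switching identity).** *Under Assumption 1,*
$$I(A=a')(Y^a-Y^{a'})=Y^a-Y. \tag{1}$$
*Consequently, every regime satisfies*
$$Y^g=Y+\sum_{a=0}^1s_a(L)(Y^a-Y). \tag{2}$$

Proofs are given in Appendix C.

## 3 Identification

### 3.1 Preliminary definitions

Consider any model $\mathcal M$ for the factual and potential variables that satisfies Assumptions 1 and 2. Let $\mathcal M_P$ be the set of laws in $\mathcal M$ with observed margin $P$. The *identified set* of a parameter is its range over $\mathcal M_P$.

Bounds are *valid* at $P$ if the closed interval between them contains the identified set. They are *sharp* at $P$ if this is the smallest closed interval that does so. We argue at each $P$ separately, which also covers the definitions of LSS, where these properties are required at every $P$.

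Statements about a fixed $l$ refer to conditional laws given $L=l$. For non-discrete $L$, we use versions that satisfy both assumptions and whose observed margin is fixed by $P$.

### 3.2 Identification results

Let $\mathbf L_a(l)\le\mathbf U_a(l)$ be bounds on $\mathbb E(Y^a\mid L=l)$, and define
$$T_{a'}(u)=(1-2a')\,\frac{u-\mathbb E(Y\mid L=l)}{\pi_{a'}(l)}.$$
The *induced bounds* of LSS are the endpoints of the interval
$$[\mathbf L(l,a'),\mathbf U(l,a')]=T_{a'}\big([\mathbf L_a(l),\mathbf U_a(l)]\big).$$

**Proposition 1 (Induced bounds).** *Under Assumptions 1 and 2, the induced bounds have width $\{\mathbf U_a(l)-\mathbf L_a(l)\}/\pi_{a'}(l)$. They are valid for $h(a',l)$ if and only if $\mathbf L_a(l),\mathbf U_a(l)$ are valid for $\mathbb E(Y^a\mid L=l)$. The same equivalence holds for sharpness.*

The model is arbitrary, so the result covers both sensitivity models and instrumental variable models. The identified sets need not be closed or convex.

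## 4 Case study: Instrumental variables

Now let $Y$ be binary and let $Z$ be a binary instrument. Put $\lambda_z(l)=P(Z=z\mid L=l)$, and let $p(l)\in\mathbb R^8$ have coordinates
$$p_{yb.z}(l)=P(Y=y,A=b\mid Z=z,L=l).$$
The lower bound of Balke and Pearl (1997) on $\mathbb E(Y^a\mid L=l)$ is
$$B_a(l)=\max_{1\le j\le4}\theta_{aj}(l),\qquad \theta_{aj}(l)=f_{aj}\{p(l)\},$$
where the affine functions $f_{aj}$ are listed in Appendix A. Let $d_a(l)$ be the smallest maximizing index. For upper bounds, replace maxima by minima throughout.

The induced bound on $\mathbb E(Y^g)$ is $\Psi=\mathbb E\{\Psi(A,L)\}$, where
$$\Psi(a',l)=\begin{cases}m_{a'}(l),&s_a(l)=0,\\[2pt] \{B_a(l)-m_a(l)\pi_a(l)\}/\pi_{a'}(l),&s_a(l)=1.\end{cases}$$
The remaining results concern this functional of $P$. They use the following condition of Levis et al. (2023), which LSS also impose.

**Assumption 3 (Margin condition).** There are $C,\alpha>0$ such that, for $a=0,1$ and all $t\ge0$,
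$$P\Big\{\min_{j\ne d_a(L)}|B_a(L)-\theta_{aj}(L)|\le t\Big\}\le Ct^\alpha .$$

### 4.1 Estimation

Let $\mathbb P_n$ be the empirical measure of $n$ independent observations of $(L,Z,A,Y)$. Define the pseudo-observations
$$X_{yb.z}=p_{yb.z}(L)+\frac{I(Z=z)}{\lambda_z(L)}\{I(Y=y,A=b)-p_{yb.z}(L)\},\qquad \Gamma_a=f_{a,d_a(L)}(X).$$
Since $\mathbb E(X\mid L)=p(L)$ and each $f_{aj}$ is affine, $\mathbb E(\Gamma_a\mid L)=B_a(L)$.

With terms collected and the argument $L$ suppressed, the within-stratum influence function of LSS is
$$\Psi^{\rm eff}(a')=\begin{cases}\dfrac{I(A=a')(Y-m_{a'})}{\pi_{a'}},&s_a=0,\\[10pt] \dfrac{\Gamma_a-B_a-I(A=a)Y+m_a\pi_a}{\pi_{a'}}-\dfrac{(B_a-m_a\pi_a)\{I(A=a')-\pi_{a'}\}}{\pi_{a'}^2},&s_a=1.\end{cases} \tag{3}$$
Hats denote substitution of estimates $\hat p,\hat\lambda,\hat m,\hat\pi$, where $\hat\lambda_0=1-\hat\lambda_1$ and all $\hat\lambda_z,\hat\pi_{a'}$ are positive. In particular, $\hat d_a$ maximizes $\hat\theta_{aj}=f_{aj}(\hat p)$, and hence also the estimated induced bound. The one-step estimator is
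$$\hat\Psi=\mathbb P_n\Big\{\hat\Psi(A,L)+\sum_{a'=0}^1\hat\pi_{a'}(L)\,\hat\Psi^{\rm eff}(a',L)\Big\}. \tag{4}$$

Identity (2) suggests a much simpler estimator. Replace $Y^a$ by $\Gamma_a$ to obtain
$$\varphi=Y+\sum_{a=0}^1s_a(L)(\Gamma_a-Y),$$
and average $\hat\varphi$. The two estimators coincide.

**Lemma 2 (Cancellation).** *Under Assumption 2, $\Psi=P\varphi$. Moreover, $\hat\Psi=\mathbb P_n\hat\varphi$ in every sample, whatever the values of $\hat m$ and $\hat\pi$.*

Let $\|\cdot\|$ denote the $L_2(P)$ norm, and set
$$r_\lambda=\|\hat\lambda_1-\lambda_1\|,\qquad r_p=\max_{y,b,z}\|\hat p_{yb.z}-p_{yb.z}\|,\qquad \delta=\max_{a,j}\|\hat\theta_{aj}-\theta_{aj}\|_\infty .$$

**Proposition 2 (Convergence of the one-step estimator).** *Let Assumptions 2 and 3 hold. Suppose that $\hat p$ and $\hat\lambda$ are computed from independent training data $\mathcal T$, and that $\lambda_1$ and $\hat\lambda_1$ take values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Then $R_n=\hat\Psi-\Psi-(\mathbb P_n-P)\varphi$ satisfies*
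$$\mathbb E(R_n^2\mid\mathcal T)^{1/2}\le K\Big\{r_\lambda r_p+\delta^{1+\alpha}+\frac{r_\lambda+r_p+\delta^{\alpha/2}}{\sqrt n}\Big\}, \tag{5}$$
*where $K$ depends only on $\epsilon,C,\alpha$. In particular, if $r_\lambda=o_P(1)$ and $r_\lambda r_p+\delta^{1+\alpha}=o_P(n^{-1/2})$, then*
$$\hat\Psi-\Psi=(\mathbb P_n-P)\varphi+o_P(n^{-1/2}),$$
*and $\sqrt n(\hat\Psi-\Psi)$ converges in distribution to $N\{0,\operatorname{Var}(\varphi)\}$.*

Five conditions of LSS are absent: uniform overlap for $\pi$, uniform overlap for $\hat\pi$, boundedness of $\hat m$, and the Donsker conditions on $\hat m$ and on $\hat\pi$. Because $K$ does not depend on $g$, bound (5) also holds for a regime learned from $\mathcal T$.

For efficiency, we use the nonparametric model with the usual paths $dP_t=(1+tS)\,dP$, where $S$ is bounded and has mean zero.

**Proposition 3 (Efficient influence functions).** *Let Assumptions 2 and 3 hold, and let $\epsilon\le\lambda_1\le1-\epsilon$. Then $\varphi-\Psi$ is the efficient influence function of $\Psi$. For almost every $l$, expression (3) is the efficient influence function of $\Psi(a',l)$, viewed as a functional of the law given $L=l$.*

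**Remark 1 (Comparison with the printed statements).** Our formulation differs from that of LSS in three respects.

1. Their convergence proposition does not list consistency or overlap of $\hat\lambda$. Both are hypotheses of Levis et al. (2023, Theorem 2), on which it builds.
2. Their appendix writes the correction in (4) as $\hat\Psi^{\rm eff}(A,L)$. We use the propensity-weighted sum, which corresponds to the influence function of the value in their Section 5.1.
3. The linear term includes the plug-in part $\Psi(A,L)$. It is present in the decomposition in their proof but absent from their statement.

Without any one of these corrections the statement is false (Appendix B). We have also corrected two misprints: all probabilities in (3) are conditional on $L$, and the gap in Assumption 3 is nonnegative.

## 5 Future directions

Identity (1) uses that the treatment is binary. With more levels, $Y^a-Y$ pools several natural treatment groups, and it would be useful to know which regimes still admit a cancellation. Lemma 2 needs no margin condition, so it may also help with inference when the maximizing index is not unique.

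## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

Dawid, A. P. and Senn, S. (2023). Personalised decision-making without counterfactuals. arXiv:2301.11976.

Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika* 110, 875–896.

Laurendeau, J. D., Sarvet, A. L. and Stensrud, M. J. (2024). Improved bounds and inference on optimal regimes. arXiv:2404.11510. Published in *Journal of the American Statistical Association* (2025).

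Levis, A. W., Bonvini, M., Zeng, Z., Keele, L. and Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica* 86, 317–351.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

Stensrud, M. J., Laurendeau, J. D. and Sarvet, A. L. (2024). Optimal regimes for algorithm-assisted human decision-making. *Biometrika* 111, 1089–1108.

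## Appendix

Appendix A records the Balke–Pearl formulas, Appendix B supports Remark 1, and Appendix C contains the proofs. The symbol $\lesssim$ hides constants that depend only on $\epsilon,C,\alpha$.

### A Balke–Pearl bounds

For the lower bounds,
$$\begin{aligned}(f_{0j})_j&=(p_{10.1},\ p_{10.0},\ p_{10.0}+p_{11.0}-p_{00.1}-p_{11.1},\ p_{01.0}+p_{10.0}-p_{00.1}-p_{01.1}),\\ (f_{1j})_j&=(p_{11.0},\ p_{11.1},\ p_{00.1}+p_{11.1}-p_{00.0}-p_{01.0},\ p_{10.1}+p_{11.1}-p_{01.0}-p_{10.0}).\end{aligned}$$
For the upper bounds,
$$\begin{aligned}(f_{0j})_j&=(1-p_{00.1},\ 1-p_{00.0},\ p_{01.0}+p_{10.0}+p_{10.1}+p_{11.1},\ p_{10.0}+p_{11.0}+p_{01.1}+p_{10.1}),\\ (f_{1j})_j&=(1-p_{01.1},\ 1-p_{01.0},\ p_{00.0}+p_{11.0}+p_{10.1}+p_{11.1},\ p_{10.0}+p_{11.0}+p_{00.1}+p_{11.1}).\end{aligned}$$

In either case the eight functions determine $p\in\mathbb R^8$. For the lower bounds, the entries with $j\le2$ give the four coordinates with $y=1$. Then $f_{03},f_{14},f_{04},f_{13}$ give $p_{00.1},p_{01.0},p_{01.1},p_{00.0}$ in turn. For the upper bounds, the entries with $j\le2$ give the coordinates with $y=0$. The other entries then give all four sums of three of the remaining coordinates. The affine map is therefore invertible, so $r_p\lesssim\delta$.

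### B Details on Remark 1

Let $L\sim\mathrm{Unif}[0,1]$, $Y\sim\mathrm{Bern}(1/2)$ and the pair $(Z,A)$ be independent, with $Z\sim\mathrm{Bern}(1/2)$ and $P(A=Z\mid Z)=3/4$. For each $a$, the lower-bound terms are $1/8,3/8,0,0$, so Assumption 3 holds.

Take $g\equiv1$ and the true values of $p,m,\pi$. Then $r_p=\delta=0$, so the printed hypotheses of LSS hold for every $\hat\lambda$. With the centered variable $V=Z(AY-3/8)$,
$$\varphi=3/8+2V,\qquad R_n=\mathbb P_n\big[\{1/\hat\lambda_1(L)-2\}V\big].$$

1. If $\hat\lambda_1\equiv1/4$, then $R_n=2\mathbb P_nV$ is not $o_P(n^{-1/2})$. If instead $\hat\lambda_1=1/n$ on $\{L\le n^{-1/2}\}$ and $1/2$ elsewhere, then $r_\lambda\to0$. But $R_n=(1-2/n)\sum_iI(L_i\le n^{-1/2})V_i$ has order $n^{1/4}$, by the Lindeberg central limit theorem.
2. At the true $\lambda$, the literal expression $\Psi^{\rm eff}(A,L)$ equals $(1-A)(1/4-3Z/2)+A(2Y-1)$. Its mean is $-1/16$, so using it as the correction gives an inconsistent estimator.
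3. The plug-in part $\Psi(A,L)=(1+A)/4$ is not constant, so it contributes to the linear term at order $n^{-1/2}$.

### C Proofs

#### C.1 Proof of Lemma 1

If $A=a$, both sides of (1) vanish. If $A=a'$, they agree because $Y=Y^{a'}$. For (2), substitute (1) into
$$Y^g=Y+\sum_as_a(L)\,I(A=a')(Y^a-Y^{a'}).\qquad\square$$

#### C.2 Proof of Proposition 1

Since $Y^a-Y^{a'}=(1-2a')(Y^1-Y^0)$, the expectation of (1) given $L=l$ yields
$$h(a',l)=T_{a'}\{\mathbb E(Y^a\mid L=l)\}.$$
The affine bijection $T_{a'}$ depends only on $P$, so it maps the identified set of $\mathbb E(Y^a\mid L=l)$ onto that of $h(a',l)$. Both $T_{a'}$ and its inverse preserve closed intervals and inclusions, hence validity and sharpness. Finally, $T_{a'}$ multiplies lengths by $1/\pi_{a'}(l)$. $\square$

#### C.3 Proof of Lemma 2

We claim that
$$I(A=a')\Psi(a',L)+\pi_{a'}\Psi^{\rm eff}(a',L)=I(A=a')Y+s_a(\Gamma_a-Y). \tag{6}$$
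If $s_a=0$, both sides equal $I(A=a')Y$. If $s_a=1$, substituting $B_a-m_a\pi_a=\pi_{a'}\Psi(a',L)$ in (3) gives
$$\pi_{a'}\Psi^{\rm eff}(a',L)=\Gamma_a-I(A=a)Y-I(A=a')\Psi(a',L),$$
which is (6).

This calculation is purely algebraic, so it also holds with hats. Summing over $a'$ gives $\hat\Psi=\mathbb P_n\hat\varphi$. At the true values, (3) has mean zero given $L$, so summing (6) and taking expectations gives $\Psi=P\varphi$. $\square$

#### C.4 Proof of Proposition 2

Condition on $\mathcal T$, and let $D_a=s_a(L)(\hat\Gamma_a-\Gamma_a)$.

**Lemma 3.** *Under Assumption 3, for fixed $\hat p,\hat\lambda$ with $\lambda_1,\hat\lambda_1\in[\epsilon,1-\epsilon]$,*
$$|PD_a|\lesssim r_\lambda r_p+\delta^{1+\alpha},\qquad \|D_a\|\lesssim r_\lambda+r_p+\delta^{\alpha/2}.$$

*Proof.* Suppress $a$ and $L$, and write
$$D=s\{f_{\hat d}(\hat X)-f_{\hat d}(X)\}+s\{f_{\hat d}(X)-f_d(X)\}.$$

The first term is a signed sum of at most four coordinates of $\hat X-X$, selected by $L$. With the subscript $yb.z$ omitted, each coordinate is
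$$\Big\{1-\frac{I(Z=z)}{\hat\lambda_z}\Big\}(\hat p-p)+I(Z=z)\Big(\frac1{\hat\lambda_z}-\frac1{\lambda_z}\Big)\{I(Y=y,A=b)-p\}.$$
This has norm $\lesssim r_p+r_\lambda$, and its mean given $L$ is $(\hat\lambda_z-\lambda_z)(\hat p-p)/\hat\lambda_z$. The first term therefore has norm $\lesssim r_p+r_\lambda$ and, by Cauchy–Schwarz, a mean of magnitude $\lesssim r_\lambda r_p$.

The second term is bounded, vanishes when $\hat d=d$, and has mean $s(\theta_{\hat d}-\theta_d)$ given $L$. Since $d$ optimizes $\theta$ and $\hat d$ optimizes $\hat\theta$,
$$|\theta_{\hat d}-\theta_d|\le|\hat\theta_{\hat d}-\theta_{\hat d}|+|\hat\theta_d-\theta_d|\le2\delta .$$
Assumption 3 then gives $P(\hat d\ne d)\le C(2\delta)^\alpha$. So the second term has norm $\lesssim\delta^{\alpha/2}$ and a mean of magnitude $\lesssim\delta^{1+\alpha}$. $\square$

By Lemma 2, $R_n=\mathbb P_n(D_0+D_1)$. Given $\mathcal T$, this is a mean of independent, identically distributed terms, so
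$$\mathbb E(R_n^2\mid\mathcal T)\le\{P(D_0+D_1)\}^2+\|D_0+D_1\|^2/n .$$
Lemma 3 now gives (5).

Under the rate conditions, $r_p\lesssim\delta=o_P(1)$ by Appendix A, and hence $n\,\mathbb E(R_n^2\mid\mathcal T)=o_P(1)$. The conditional Markov inequality and bounded convergence give $R_n=o_P(n^{-1/2})$. The central limit theorem applies because $\varphi$ is bounded. $\square$

#### C.5 Proof of Proposition 3

Along $dP_t=(1+tS)\,dP$, the density ratio is $1+O(|t|)$ uniformly. Hence $p_t-p$ and $\lambda_t-\lambda$ are uniformly $O(|t|)$. Apply Lemma 3 with $(\hat p,\hat\lambda)=(p_t,\lambda_t)$ and with $\epsilon/2$ in place of $\epsilon$. It gives $P(\varphi_t-\varphi)=o(t)$ and $\|\varphi_t-\varphi\|\to0$. By Lemma 2, $\Psi(P_t)=P_t\varphi_t$, so
$$\Psi(P_t)-\Psi(P)=P(\varphi_t-\varphi)+tP(S\varphi_t)=tP\{S(\varphi-\Psi)\}+o(t).$$
The scores $S$ are dense among the mean-zero functions in $L_2(P)$. Thus $\varphi-\Psi$ is the efficient influence function.

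Now work under the law given $L=l$. For almost every $l$, both gaps in Assumption 3 are positive constants, so the margin condition holds within the stratum. Let $W$ be the right side of (6), whose mean is $\pi_{a'}(l)\Psi(a',l)$. The same calculation, with $W$ in place of $\varphi$, shows that this mean has influence function $W-\pi_{a'}(l)\Psi(a',l)$. The influence function of $\pi_{a'}(l)$ is $I(A=a')-\pi_{a'}(l)$. By the quotient rule, the influence function of $\Psi(a',l)$ is
$$\frac{W-I(A=a')\Psi(a',l)}{\pi_{a'}(l)},$$
which equals $\Psi^{\rm eff}(a',l)$ by (6). $\square$
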